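# The Exact Exponent for Generating Minimal Solutions to AND-OR Systems of Polymatroid Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\phi$ be a monotone $\vee,\wedge$-formula whose atoms are polymatroid inequalities $f_j(x)\ge t_j$ over a finite integer box. Let $T$ be the number obtained from the thresholds by reading $\wedge$ as addition and $\vee$ as multiplication. Given a list of minimal solutions with $s\geq 1$ nonzero coordinates in total, we find another one, or certify that there is none, in time $(16s)^{\frac12\log T}$ up to a polynomial factor. The constant $\frac12$ is optimal. This holds unconditionally for functions given by oracles. Under the Strong Exponential Time Hypothesis it holds even for the single inequality stating that a collection of edge sets connects a network. Under the Exponential Time Hypothesis this network problem has complexity $N^{\Theta(\log N)}$ in the combined size $N$ of input and output, and so has no polynomial reduction to hypergraph dualization. Its decision version is complete for logarithmic space with $O(\log^2N)$ guessed bits.

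## 1 Introduction

Let $\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}$ be a finite box, and write $x\vee y$ and $x\wedge y$ for the coordinatewise maximum and minimum. A function $f:\mathcal C\to\mathbb Z_+$ is *polymatroid* if it vanishes at $0$, is nondecreasing, and satisfies $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. We study inequalities

$$f_j(x)\ge t_j,\qquad j=1,\dots,m,\tag{1}$$

with polymatroid left-hand sides and positive integer thresholds, combined by a monotone $\vee,\wedge$-formula $\phi$. A vector is *feasible* if the truth values of (1) satisfy $\phi$. Let $\mathcal F$ be the family of minimal feasible vectors. We assume that $c$ is feasible. A first member of $\mathcal F$ is then found by binary search in each coordinate, and the others by repeatedly solving the following problem.

(GEN) Given a nonempty $\mathcal X\subseteq\mathcal F$, find a member of $\mathcal F\setminus\mathcal X$ or conclude that $\mathcal X=\mathcal F$.

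Vectors are listed by their nonzero coordinates, and $s=\|\mathcal X\|\le n|\mathcal X|$ is the total number of these in $\mathcal X$. We write $L$ for the encoding length of the system, including the functions when they are given explicitly, and put $N=L+s$. Logarithms are binary.

Problems of this kind go back to Lawler, Lenstra and Rinnooy Kan [16], who treated linear inequalities and matroids. The formulation above is due to Boros, Elbassioni, Gurvich and Khachiyan [4]. They introduced the *evaluation polynomial* $P_\phi$, in which each $\wedge$ of $\phi$ becomes a sum and each $\vee$ a product. They proved that GEN takes quasi-polynomial time whenever

$$T=P_\phi(t_1,\dots,t_m)$$

is quasi-polynomially bounded. Without a bound on $T$ the problem is NP-hard [2].

Their method is *joint generation* [1, 12]. It produces maximal infeasible vectors along with minimal feasible ones, at the cost of one dualization problem per vector. At most $Q=(2n|\mathcal X|)^{\log T}$ unwanted vectors occur when $T\ge2$ [2, 3, 4], and dualization takes time $Q^{o(\log Q)}$ [5, 10]. Elbassioni [8] extended the method to real-valued functions.

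The complexity of Boolean dualization has recently been determined. Elbassioni, Gajjala and Ray [9] solve instances of size $M$ in time $M^{O(\sqrt{\log M/\log\log M})}$. Kobayashi, Kurita and Wasa [15] prove a matching lower bound under the Exponential Time Hypothesis. These results leave a wide gap for GEN, because $Q$ is itself quasi-polynomial. For binary variables and polynomially bounded $T$, they place the logarithm of the running time between $\log^{3/2}N$ and $\log^3N$, up to powers of $\log\log N$. We show that the answer is $\log^2N$, and we determine the leading constant in terms of $s$ and $T$.

**Theorem 1** *For every formula $\phi$ and every system (1) given by evaluation oracles, GEN can be solved deterministically in time*

$$\operatorname{poly}(N)\cdot(16s)^{\frac12\log T}=\operatorname{poly}(N)\cdot T^2\,s^{\frac12\log T}$$

*and in space $\operatorname{poly}(N)$.*

Our lower bounds concern deterministic algorithms, and some use the hypotheses of [13, 14]. The *Exponential Time Hypothesis* (ETH) states that for some $\lambda>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\lambda\nu})$. Its *strong* form (SETH) states that there is no $\varepsilon>0$ for which $q$-SAT can be decided in time $O(2^{(1-\varepsilon)\nu})$ for every fixed $q$.

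The first lower bound shows that the evaluation polynomial measures the true cost of every fixed read-once formula.

**Theorem 2** *Let each of the $m$ variables occur exactly once in $\phi$, and let the thresholds be such that $T$ is sufficiently large in terms of $m$. There is an integer $r\ge3$ with*

$$\log T-\log\log T-2m-1\le r\le\log T$$

*such that the following hold for systems over $\{0,1\}^n$ with this formula and these thresholds.*

*(i) For every $\ell\ge2$, every oracle algorithm for GEN makes at least $(s/r)^{r/2}$ evaluations on some instance with $n=r\ell$ and $s=r\ell(\ell-1)$.*

*(ii) If the functions are given by Boolean circuits, then under SETH there is no $\varepsilon>0$ for which GEN can be solved in time $O(N^{r/2-\varepsilon})$.*

*For $m=1$ and $T\ge8$ one can take $r=\lfloor\log T\rfloor$.*

The same exponent is forced by a concrete application from [2, 4]. A *relay network* consists of a vertex set $R$ and of edge sets $E_e\subseteq\binom R2$, indexed by a set $V$ of *relays*. A set $S\subseteq V$ is *connecting* if the graph $(R,\bigcup_{e\in S}E_e)$ is connected. This is a single polymatroid inequality: $f(S)$ is $|R|$ minus the number of components, and the threshold is $t=|R|-1$.

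**Theorem 3** *Let $\mathcal F$ be the family of minimal connecting sets of a relay network, and put $s=\|\mathcal F\|$ and $N=L+s$. Then $\mathcal F$ can be listed in total time $\operatorname{poly}(N)\,s^{\frac12\log t}\le N^{O(\log N)}$. Moreover:*

*(i) under SETH, there is no $\varepsilon>0$ for which total time $\operatorname{poly}(N)\,s^{(\frac12-\varepsilon)\log t}$ is achievable;*

*(ii) under ETH, there is a $\delta>0$ for which total time $O(N^{\delta\log N})$ is not achievable.*

These lower bounds concern total time, so they hold whatever the order of the output.

## 2 Our approach and further results

Joint generation asks only whether a vector is feasible. We also use how far it is from being feasible. Call $u:\mathcal C\to\mathbb Z_+$ a *deficiency* if it is nonincreasing and supermodular, the latter meaning that

$$u(x)+u(y)\le u(x\vee y)+u(x\wedge y).$$

For the system (1), put

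$$u_j=\max\{t_j-f_j,0\},\qquad u=P_\phi(u_1,\dots,u_m).$$

Then $u(0)=T$, and $u(x)=0$ exactly when $x$ is feasible. By the aggregation lemma of [4], recalled below as Lemma 1, $u$ is a deficiency. Conversely, every deficiency $u$ with $u(0)\ge1$ arises from the polymatroid function $u(0)-u$ and the threshold $u(0)$.

A vector is *independent* if it dominates no member of $\mathcal X$. Let $\mathcal I(\mathcal X)$ be the set of maximal independent vectors. Since $\mathcal F$ is an antichain, $\mathcal X\ne\mathcal F$ holds if and only if some member of $\mathcal I(\mathcal X)$ is feasible. Any feasible independent vector can be lowered to a member of $\mathcal F\setminus\mathcal X$ by binary search.

We search for such a vector by branching, with a power of the deficiency as the budget:

$$\gamma=\lceil\tfrac12\log s\rceil+1,\qquad w(v)=u(v)^\gamma.$$

The main step is that one can always branch within this budget.

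**Proposition 1** *For every infeasible $v\in\mathcal C$ one can compute, in time $\operatorname{poly}(N)$, a vector $h\in\mathcal C$ and a list $\mathcal B$ of at most $n+s$ vectors of $\mathcal C$ such that*

*(a) every $y\in\mathcal I(\mathcal X)$ with $y\ge v$ equals $h$ or dominates a member of $\mathcal B$;*

*(b) $\sum_{v'\in\mathcal B}w(v')\le w(v)$, and $w(v')\le w(v)/2$ for each $v'\in\mathcal B$.*

**Proof of Theorem 1.** We search a tree with root $0$ in depth-first order. A feasible node $v$ is a leaf, and we test whether it is independent. At an infeasible node we apply Proposition 1, test whether $h$ is feasible and independent, and take the members of $\mathcal B$ as children. A successful test gives a new minimal solution.

By (b), the nodes at depth $d$ have total weight at most $T^\gamma$, and each has weight at most $2^{-d}T^\gamma$. Infeasible nodes have weight at least $1$. They therefore lie at depth at most $\gamma\log T$, and there are at most $(1+\gamma\log T)T^\gamma$ of them. Each has at most $n+s$ children. Since $\gamma\le\frac12\log s+2$ and $\log T\le\operatorname{poly}(L)$, the time and space bounds follow.

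Suppose that $\mathcal X\ne\mathcal F$, and fix a feasible $y\in\mathcal I(\mathcal X)$. By (a), we can descend from the root through nodes $v\le y$ until either $h=y$ or $v$ is feasible. In both cases a test succeeds. □

The lower bounds of Theorems 2 and 3 use one pattern of solutions. For $r,\ell\ge2$, let $V=[r]\times\{0,\dots,\ell-1\}$, divided into the *groups* $V_g=\{g\}\times\{0,\dots,\ell-1\}$. A *pair* is a two-element subset of a group. A *selection* is a set with exactly one element in each group. Let $\mathcal X_0$ be the family of all pairs, so that

$$\|\mathcal X_0\|=r\ell(\ell-1).$$

For a family $\mathcal A$ of selections, we shall construct systems with

$$\mathcal F=\mathcal X_0\cup\mathcal A.\tag{2}$$

Deciding whether $\mathcal X_0$ is complete then amounts to a search among $\ell^r$ selections. Disjoint cliques such as $\mathcal X_0$ already serve as examples with many maximal infeasible sets in [2]. The task here is to make the feasibility of a selection encode a computation while keeping the threshold close to $2^r$.

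When $\ell=2^b$, we identify selections with assignments to $rb$ Boolean variables, split into $r$ blocks of $b$ variables. This grouping is standard in reductions from SETH; see [17]. A *branching program* is an acyclic digraph with a start node and two sinks, *accept* and *reject*. Each non-sink node reads one variable and has one outgoing arc for each of its two values.

**Proposition 2** *Let $r\ge2$ and $\ell=2^b\ge2$. Let $\mathcal A$ be the family of selections accepted by a given branching program with $p$ nodes. There is a network with relay set $V$ that satisfies (2) and has*

$$t\le(p+r)\,r\ell\,2^r.\tag{3}$$

*It can be constructed in time polynomial, and space logarithmic, in the right-hand side of (3).*

**Proof of Theorem 3.** For the upper bound, apply Theorem 1 at most $|\mathcal F|\le s$ times, and note that $T=t\le L$.

For the lower bounds, let $\psi$ be a $q$-CNF on $\nu$ variables, with $q$ fixed and no repeated clauses. Checking the clauses in turn gives a branching program with $\operatorname{poly}(\nu)$ nodes. Choose $r,b$ with $rb\ge\nu$, add dummy variables, and apply Proposition 2. Then $\psi$ is unsatisfiable if and only if $\mathcal F=\mathcal X_0$.

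Run the supposed listing algorithm for the time that its bound allows when $s$ equals $s_0=\|\mathcal X_0\|$. The formula is unsatisfiable if and only if the algorithm stops within this time with output $\mathcal X_0$. It remains to estimate the time.

(i) We may assume that $\varepsilon<\frac12$. Take $b=\lceil\nu^{1/3}\rceil$ and $r=\lceil\nu/b\rceil$. Then

$$\log t\le r+b+O(\log\nu)=(1+o(1))r,\qquad \log s_0\le2b+\log r=(2+o(1))b.$$

The construction time and $L+s_0$ are both $2^{o(\nu)}$. Thus $q$-SAT is decided in time $2^{(1-2\varepsilon+o(1))\nu}$ for every $q$, contrary to SETH.

(ii) Take $q=3$ and $b=r=\lceil\sqrt\nu\,\rceil$. The construction time and $L+s_0$ are at most $2^{K\sqrt\nu}$ for an absolute constant $K$. Thus 3-SAT is decided in time $2^{(\delta K^2+o(1))\nu}$, which contradicts ETH for small $\delta$. □

Proposition 2 also gives a classification that needs no hypothesis. In the guess-and-check notation of Cai and Chen [6], $\mathrm{GC}(\log^2N,\mathrm{LOGSPACE})$ consists of the languages whose members have certificates of $O(\log^2N)$ bits that can be verified in logarithmic space. Here $N$ is the input length, and the verifier has two-way read-only access to the certificate. The class contains the problem of detecting a clique of logarithmic size, as well as non-duality of hypergraphs [11].

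**Theorem 4** *Given a relay network and a family $\mathcal X$ of sets of relays, deciding whether $\mathcal X$ is a proper subfamily of $\mathcal F$ is complete for $\mathrm{GC}(\log^2N,\mathrm{LOGSPACE})$ under logarithmic-space many-one reductions.*

Finally, we return to the disjunctions of linear inequalities studied in [16]:

$$\bigvee_{j=1}^m\ (a^j\cdot x\ge t_j),\qquad x\in\{0,1\}^n,\quad a^j\in\mathbb Z^n_+.\tag{4}$$

The numbers are written in binary, so $T$ may be exponentially large. For fixed $m$, the minimal solutions can be generated in incremental polynomial time [5]. We show that the degree in the number of solutions must grow linearly with $m$, even if an arbitrary polynomial in the input length is allowed.

**Theorem 5** *For (4), GEN can be solved in time $\operatorname{poly}(N)(s+1)^m$. Under ETH there is a $\delta>0$ such that, for every fixed $m\ge2$, no algorithm lists $\mathcal F$ in total time $\operatorname{poly}(L)|\mathcal F|^{\delta m}$, even with a polynomial depending on $m$. In particular, under ETH, polynomial delay is impossible for all sufficiently large fixed $m$.*

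Section 3 proves the two propositions and Theorems 2, 4 and 5. Section 4 gives applications.

## 3 Main lemmas

### Branching on deficiencies

The first lemma restates Lemma 2 of [4].

**Lemma 1** *If $f$ is polymatroid and $t\in\mathbb Z_+$, then $\max\{t-f,0\}$ is a deficiency. Sums and products of deficiencies are deficiencies.*

**Proof.** Only supermodularity needs checking. For $\max\{t-f,0\}$, the inequality at $x,y$ follows from monotonicity if $f(x)\ge t$ or $f(y)\ge t$, and from submodularity otherwise. Sums are immediate.

For a product $uu'$, write the values of $u$ at $x\vee y$, $x$, $y$ as $d$, $d+a$, $d+b$, where $a,b,d\ge0$. Then $u(x\wedge y)\ge d+a+b$. Use primes for the corresponding values of $u'$. The claim follows from

$$(d+a+b)(d'+a'+b')+dd'-(d+a)(d'+a')-(d+b)(d'+b')=ab'+a'b\ge0.\qquad\square$$

Let $\mathbf e^i$ be the $i$th unit vector. The next lemma combines two known ideas. Part (a) is the branching on private edges used by Fredman and Khachiyan [10]. Part (b) is the use of submodularity that underlies the counting argument of [2].

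**Lemma 2** *Let $v\in\mathcal C$, $i\in[n]$ and $0\le z\le c_i$.*

*(a) Let $y\in\mathcal I(\mathcal X)$ and $y\ge v$. If $y_i\ge z$, then $y\ge v\vee z\mathbf e^i$. If $y_i<z$, then $y\ge v\vee(x-\mathbf e^i)$ for some $x\in\mathcal X$ with $0<x_i\le z$.*

*(b) Every $x\in\mathcal X$ with $0<x_i\le z$ satisfies*

$$u(v\vee z\mathbf e^i)+u(v\vee(x-\mathbf e^i))\le u(v).$$

**Proof.** The first claim of (a) is clear. If $y_i<z$, then $y+\mathbf e^i\in\mathcal C$, and by maximality this vector dominates some $x\in\mathcal X$. As $y\not\ge x$, we have $x_i=y_i+1\le z$ and $x-\mathbf e^i\le y$.

In (b), the join of the two arguments on the left dominates $x$, so its deficiency is $0$. Their meet dominates $v$, so its deficiency is at most $u(v)$. Apply supermodularity. □

Branching on both outcomes of every comparison $y_i\ge z$ would exceed the budget. We use a dichotomy instead. If both outcomes of some comparison are cheap, we branch on that comparison alone. Otherwise we predict the expensive outcomes in every coordinate and branch on a mistake in the prediction. Lemma 2(b) makes all these mistakes cheap in total.

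**Proof of Proposition 1.** For $0\le z\le c_i$, let $\mathcal B_i(z)$ be the list of vectors $v\vee(x-\mathbf e^i)$, one for each $x\in\mathcal X$ with $0<x_i\le z$. Put

$$\alpha_i(z)=\frac{w(v\vee z\mathbf e^i)}{w(v)},\qquad \beta_i(z)=\sum_{v'\in\mathcal B_i(z)}\frac{w(v')}{w(v)}.$$

Let $d_i$ be the number of $x\in\mathcal X$ with $x_i>0$, so that $\sum_id_i=s$. By Lemma 2(b), each $v'\in\mathcal B_i(z)$ satisfies $u(v\vee z\mathbf e^i)\,u(v')\le u(v)^2/4$. Raise this to the power $\gamma$ and sum over $v'$. Since $4^\gamma\ge4s$, we obtain

$$\alpha_i(z)\,\beta_i(z)\le\frac{d_i}{4^\gamma}\le\frac{d_i}{4s}.\tag{5}$$

The function $\alpha_i$ is nonincreasing, and $\alpha_i(0)=1$. Let $h_i$ be the largest $z\le c_i$ with $\alpha_i(z)>\frac12$. It can be found by binary search. Put $h=(h_1,\dots,h_n)$.

*Case 1: some $i$ has $h_i<c_i$ and $\beta_i(h_i+1)\le\frac12$.* Fix such an $i$. Let $\mathcal B$ consist of $v\vee(h_i+1)\mathbf e^i$ and the list $\mathcal B_i(h_i+1)$. Property (a) follows from Lemma 2(a). Each of the two parts of $\mathcal B$ has weight at most $w(v)/2$, which gives (b).

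*Case 2: $\beta_i(h_i+1)>\frac12$ whenever $h_i<c_i$.* Let the first part of $\mathcal B$ consist of the vectors $v\vee(h_i+1)\mathbf e^i$ with $h_i<c_i$. Let the second part consist of the lists $\mathcal B_i(h_i)$ for all $i$.

If $y\ne h$, then $y_i\ge h_i+1$ or $y_i<h_i$ for some $i$, so Lemma 2(a) gives (a). Applying (5) at $z=h_i+1$, when $h_i<c_i$, and at $z=h_i$ gives

$$\alpha_i(h_i+1)\le\frac{d_i}{2s}\qquad\text{and}\qquad\beta_i(h_i)\le\frac{d_i}{2s},$$

respectively. Summing over $i$ shows that each part of $\mathcal B$ again has weight at most $w(v)/2$, which gives (b).

In both cases $|\mathcal B|\le n+s$. All weights are integers of polynomial length, so the computation takes polynomial time. □

### Hiding a selection

On the Boolean cube, supermodularity is equivalent to the local condition

$$u(S+e)+u(S+e')\le u(S)+u(S+e+e')\tag{6}$$

for distinct $e,e'\notin S$. In particular, raising $u(\emptyset)$ preserves the property of being a deficiency. For $G\subseteq[r]$, put

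$$\sigma_G(S)=\prod_{g\in G}\max\{2-|S\cap V_g|,0\}.$$

By Lemma 1 this is a deficiency. It has $\sigma_G(\emptyset)=2^{|G|}$, and it vanishes exactly when $S$ contains a pair from a group in $G$.

**Lemma 3** *For every family $\mathcal A$ of selections, the following functions are deficiencies:*

$$\tau_{\mathcal A}(S)=\begin{cases}0&\text{if }S\in\mathcal A,\\ \sigma_{[r]}(S)&\text{otherwise,}\end{cases}\qquad \kappa_{\mathcal A}(S)=\begin{cases}2(r-|S|)&\text{if }|S|<r,\\ 1&\text{if }|S|=r,\ S\notin\mathcal A,\\ 0&\text{otherwise.}\end{cases}$$

**Proof.** The function $\sigma_{[r]}$ vanishes on proper supersets of selections, so $\tau_{\mathcal A}$ is nonincreasing. Lowering values on $\mathcal A$ can violate (6) only if $S$ or $S+e+e'$ is a selection. In the first case the left-hand side is $0$. In the second case it is $2+2$, while $\tau_{\mathcal A}(S)=4$.

The decrement $\kappa_{\mathcal A}(S)-\kappa_{\mathcal A}(S+e)$ equals $2$ for $|S|\le r-2$. It lies in $\{1,2\}$ for $|S|=r-1$, lies in $\{0,1\}$ for $|S|=r$, and equals $0$ for larger sets. So it is nonnegative and does not increase as $S$ grows. □

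**Proof of Theorem 2.** We first realize (2), for an arbitrary $\mathcal A$, with the prescribed formula and thresholds. For $m=1$, take $r=\lfloor\log T\rfloor$ and the deficiency $\tau_{\mathcal A}$, with its value at $\emptyset$ raised to $T$.

In general, descend through $\phi$, keeping one operand of each conjunction and all operands of each disjunction. This selects a set $J$ of variables. Since $\phi$ is read-once, induction on $\phi$ shows two things:

- $P_\phi(t_1,\dots,t_m)$ is the sum of $\prod_{j\in J}t_j$ over the distinct sets $J$ obtained in this way;
- setting the variables outside $J$ to true turns $\phi$ into the disjunction of those in $J$.

Choose $J$ with $\prod_{j\in J}t_j\ge T/2^m$, and let $j_0\in J$ have the largest threshold. For large $T$ we have $t_{j_0}\ge T^{1/m}/2\ge2\log T$. Put

$$r_{j_0}=\Big\lfloor\log\frac{t_{j_0}}{2\log T}\Big\rfloor,\qquad r_j=\lfloor\log t_j\rfloor\quad(j\in J\setminus\{j_0\}),\qquad r=\sum_{j\in J}r_j.$$

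Then $r$ lies in the stated range, and $r\ge3$ for large $T$. Split $[r]$ into sets $G_j$ of sizes $r_j$, and define

$$u_{j_0}=\sigma_{G_{j_0}}\kappa_{\mathcal A},\qquad u_j=\sigma_{G_j}\quad(j\in J\setminus\{j_0\}),\qquad u_j=0\quad(j\notin J).$$

These are deficiencies with $u_j(\emptyset)\le t_j$. Raise each $u_j(\emptyset)$ to $t_j$, and let $f_j=t_j-u_j$. The empty set is infeasible. A nonempty set is feasible exactly when it contains a pair, belongs to $\mathcal A$, or has more than $r$ elements. The last condition implies the first, so (2) holds.

(i) Run the algorithm with $\mathcal A=\emptyset$ and $\mathcal X=\mathcal X_0$. Replacing $\mathcal A$ by $\{S\}$ changes the correct answer, but changes the functions only at $S$. The algorithm must therefore evaluate at every selection, and there are $\ell^r\ge(s/r)^{r/2}$ selections.

(ii) Here $r$ is a constant. Given a $q$-CNF, padded to $\nu=rb$ variables, let $\ell=2^b$ and let $\mathcal A$ be its set of satisfying assignments. To evaluate the functions, it suffices to count the elements in each group and, for a selection, to evaluate the CNF. This can be done by circuits of size $\ell\operatorname{poly}(\nu)$. Hence $N=O(\ell^2)$, and the instance with $\mathcal X=\mathcal X_0$ is built in time $2^{2\nu/r}\operatorname{poly}(\nu)$. The supposed algorithm solves it in time $O(2^{(1-2\varepsilon/r)\nu})$. Since $r\ge3$ does not depend on $q$, this contradicts SETH. □

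### Composition of relay networks

The deficiency of a set of relays is the number of components of its graph minus one. We first show that disjunction, which [4] carries out for polymatroid functions, can be carried out within networks. Loops and repeated edges are always discarded.

**Lemma 4** *Given two networks on the same relays, with thresholds $t_1,t_2$ and deficiencies $u_1,u_2$, there is a network with threshold $t_1t_2$ and deficiency $u_1u_2$.*

**Proof.** The construction is the smash product of pointed sets. Choose roots $\rho_1\in R_1$ and $\rho_2\in R_2$. On $R_1\times R_2$, let relay $e$ join two vertices if they agree in one coordinate and $e$ joins their other coordinates in the corresponding network. For a set $S$ of relays, the components are the products $K_1\times K_2$ of its components in the two networks.

Now identify all vertices of $(\{\rho_1\}\times R_2)\cup(R_1\times\{\rho_2\})$. This leaves $t_1t_2+1$ vertices. The components with $\rho_1\in K_1$ or $\rho_2\in K_2$ merge into one, and the remaining $u_1(S)u_2(S)$ components are unchanged. □

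We next need a network that detects pairs. Taking one network per group and applying Lemma 4 is too costly. A single group needs $\Omega(\log\ell)$ vertices, since its relays must leave different cuts uncrossed, and the product would have $(\log\ell)^{\Omega(r)}$ vertices. The following construction lets all groups share one integer coordinate, and so pays essentially a factor $2$ per group.

**Lemma 5** *There is a network on the relays $V$, with threshold $r\ell2^r$, whose connecting sets are exactly the sets containing a pair.*

**Proof.** Start with the infinite vertex set $\mathbb Z\times\{0,1\}^r$. Give relay $(g,a)$ the perfect matching

$$\big\{\{(z,\xi),\,(z+a,\xi+\mathbf e^g)\}\ \big|\ z\in\mathbb Z,\ \xi_g=0\big\}.$$

Then identify all vertices with $z\notin\{0,\dots,r\ell-1\}$ into one vertex $\rho$. This leaves $r\ell2^r+1$ vertices.

Suppose that $S$ contains $(g,a)$ and $(g,a')$ with $a>a'$. If $\xi_g=0$, these relays provide the path

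$$(z,\xi),\quad(z+a,\xi+\mathbf e^g),\quad(z+a-a',\xi).$$

Repeating it increases the first coordinate without bound, and so leads to $\rho$. Every vertex with $\xi_g=1$ is matched to one with $\xi_g=0$. Hence $S$ is connecting.

If $S$ contains no pair, it lies in a selection $\{(g,a_g)\mid g\in[r]\}$. Each matching of this selection maps the set

$$\Big\{\Big(\sum_ga_g\xi_g,\ \xi\Big)\ \Big|\ \xi\in\{0,1\}^r\Big\}$$

to itself. The first coordinates in this set lie between $0$ and $r(\ell-1)$. The set is therefore separated from $\rho$, and $S$ is not connecting. □

It remains to test the selection. We use the view of a deterministic computation as a forest of two trees, as in Cook and McKenzie [7].

**Proof of Proposition 2.** Form a network whose vertices are the $p$ nodes of the program and $r$ further vertices $o_1,\dots,o_r$. Relay $(g,a)$ receives:

- the edges $\{o_g,\mathit{reject}\}$ and $\{\mathit{start},\mathit{reject}\}$;
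- for each node that reads a variable of block $g$, the arc followed when this block has value $a$, taken as an undirected edge.

A set of relays that misses group $g$ leaves $o_g$ isolated. A selection supplies exactly one outgoing arc for each non-sink node. These arcs form two trees, rooted at *accept* and *reject*, and all the $o_g$ are attached to the latter. The edge $\{\mathit{start},\mathit{reject}\}$ joins the two trees exactly when the program accepts. So a set containing no pair is connecting if and only if it belongs to $\mathcal A$.

Combine this network with that of Lemma 5 by means of Lemma 4. The connecting sets of the result are the members of $\mathcal A$ and the sets containing a pair, which gives (2). Its threshold is $(p+r-1)r\ell2^r$. The names of vertices and relays have length logarithmic in the bound (3). The edges can be listed by running through these names, using additions and lookups in the program. □

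**Proof of Theorem 4.** For hardness, take a language in the class and an input of length $N$. Pad the certificates to a common length $rb$, where $r\ge2$, $b\ge1$ and $r,b=O(\log N)$. The configurations of the verifier, extended by a step counter, form a branching program of polynomial size whose variables are the certificate bits. This program can be constructed in logarithmic space. The bound (3) is now polynomial in $N$. Output the network of Proposition 2 together with $\mathcal X_0$. By (2), we have $\mathcal X_0\subsetneq\mathcal F$ exactly when some certificate is accepted.

For membership we use a halving argument, as is done for dualization in [11]. Call a set a *piece* if it is a singleton or has the form $X\setminus\{e\}$ with $e\in X\in\mathcal X$. Put

$$H(S)=\{e\in V\mid u(S\cup\{e\})>u(S)/2\}.$$

Suppose that $\mathcal X\subsetneq\mathcal F$, and fix a feasible $Y\in\mathcal I(\mathcal X)$. Start with $S=\emptyset$. While $u(S)>0$ and $H(S)\ne Y$, add a piece to $S$ as follows.

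- If there is an $e\in Y\setminus H(S)$, add $\{e\}$. The new deficiency is at most $u(S)/2$.
- Otherwise take $e\in H(S)\setminus Y$. By Lemma 2(a), some $X\in\mathcal X$ has $e\in X$ and $X\setminus\{e\}\subseteq Y$. Add $X\setminus\{e\}$. By Lemma 2(b), the new deficiency is at most $u(S)-u(S\cup\{e\})<u(S)/2$.

Throughout, $S\subseteq Y$. Thus there is a union $S$ of at most $\lfloor\log t\rfloor+1$ pieces such that $S$ or $H(S)$ is feasible and independent.

The certificate names these pieces, using $O(\log^2N)$ bits. The verifier checks that $\mathcal X\subseteq\mathcal F$, and that $S$ or $H(S)$ is feasible and independent. These conditions imply $\mathcal X\subsetneq\mathcal F$. Undirected reachability is in logarithmic space [19], and hence so is counting components. Membership in $S$ and in $H(S)$ can be recomputed whenever it is needed, so all checks take logarithmic space. □

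### Disjunctions of linear inequalities

**Proof of Theorem 5.** The upper bound uses the exchange argument familiar from regular Boolean functions [5, 18]. We identify binary vectors with sets. Suppose that $Y\in\mathcal I(\mathcal X)$ is feasible. For each $j$, consider those $X\in\mathcal X$ that satisfy the $j$th inequality and for which $X\setminus Y$ is a singleton $\{i\}$. If there are none, put $H_j=[n]$. Otherwise choose one with $a^j_i$ smallest, and put

$$H_j=(X\setminus\{i\})\cup\{i'\mid a^j_{i'}<a^j_i\}.$$

By maximality of $Y$, each $i^*\notin Y$ is the only element of $X^*\setminus Y$ for some $X^*\in\mathcal X$. If $X^*$ satisfies the $j$th inequality, then $i^*\notin H_j$. Hence $\bigcap_jH_j\subseteq Y$.

If this inclusion is strict, take $j$ and $i'\in Y\setminus H_j$, with $X$ and $i$ as chosen for $j$. Then $(X\setminus\{i\})\cup\{i'\}$ is a feasible subset of $Y$. There are at most $s+1$ possibilities for each $H_j$. So we find a feasible independent set by testing at most $(s+1)^m$ intersections and $ns$ exchanges.

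For the lower bound, consider systems of $\mu$ equations in binary variables, each stating that a sum of at most three variables equals $1$. The sparsification lemma [14] and Schaefer's linear-size reduction to one-in-three satisfiability [20] show that, under ETH, solvability cannot be decided in time $O(2^{\lambda\mu})$ for some $\lambda>0$. Negated variables are expressed here by equations $x+x'=1$. We may assume that every variable occurs in an equation.

Split the equations into $m-1$ classes of at most $\lceil\mu/(m-1)\rceil$ equations each. Multiply the equations of class $j$ by $1,4,4^2,\dots$ and add them, obtaining $a^j\cdot x=b_j$. By uniqueness of base-4 expansions, this equation is equivalent to its class. Form the disjunction

$$\bigvee_{j=1}^{m-1}\big(a^j\cdot x\ge b_j+1\big)\ \vee\ \Big(\sum_{j=1}^{m-1}a^j\cdot x\ge\sum_{j=1}^{m-1}b_j\Big).$$

A vector satisfies the last inequality and none of the others exactly when it solves the equations. Every such vector is minimal feasible, since every smaller vector violates all $m$ inequalities.

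If the equations have no solution, each minimal feasible vector satisfies one of the first $m-1$ inequalities. Its support then lies among the variables of one class, so

$$|\mathcal F|\le k_0:=(m-1)\,8^{\lceil\mu/(m-1)\rceil}.$$

Run the supposed algorithm for the time allowed for $k_0$ solutions. The equations are solvable if and only if it exceeds this time or outputs a solution to them. For fixed $m$ the time is $\operatorname{poly}(\mu)\,k_0^{\delta m}\le\operatorname{poly}(\mu)\,2^{6\delta\mu}$, which is impossible for $\delta=\lambda/7$.

Polynomial delay would give total time $\operatorname{poly}(L)|\mathcal F|$, and is therefore excluded when $m\ge\max\{2,1/\delta\}$. □

## 4 Applications

**Reductions to dualization.** For formulas whose evaluation polynomial has bounded degree, [4] proves quasi-polynomial bounds for three kinds of atoms: linear, transversal and polymatroid. For the first two kinds, only polynomially many unwanted vectors occur, so GEN takes time $N^{o(\log N)}$. By Theorem 3(ii), under ETH, GEN for a single connectivity inequality has no polynomial-time Turing reduction to these problems, or to dualization. Under that hypothesis, the quasi-polynomial loss in the reductions of [2, 4] is therefore unavoidable.

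**Reliability.** In the model of [4], regions $R_1,\dots,R_m$ of a relay network are monitored, and the network works when their connectivity satisfies a formula $\phi$. For regions with at least two vertices each, Theorem 1 generates the minimal working sets of relays with $T=P_\phi(|R_1|-1,\dots,|R_m|-1)$. By Theorem 3(i), under SETH, the constant in the exponent is optimal already for one region. The hard networks in that proof have $s=t^{o(1)}$. We do not determine the best constant for networks in which $s$ and $t$ are polynomially related.

**Spanning a linear space.** Given subspaces $W_1,\dots,W_n$ of $\mathbb K^t$, where $\mathbb K$ is $\mathbb Q$ or a fixed finite field, consider the minimal collections that span $\mathbb K^t$ [2]. Theorem 1 lists them in total time $\operatorname{poly}(N)\,s^{\frac12\log t}$. A network becomes such an instance when each edge set is replaced by the span of its signed incidence vectors, with the coordinate of one fixed vertex deleted. Both lower bounds of Theorem 3 therefore hold for this problem over each of these fields.

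## References

[1] J. C. Bioch and T. Ibaraki, Complexity of identification and dualization of positive Boolean functions, *Information and Computation* 123 (1995) pp. 50–63.

[2] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, An inequality for polymatroid functions and its applications, *Discrete Applied Mathematics* 131 (2003) pp. 255–281.

[3] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Extending the Balas-Yu bounds on the number of maximal independent sets in graphs to hypergraphs and lattices, *Mathematical Programming, Ser. B* 98 (2003) pp. 355–368.

[4] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Generating all minimal integral solutions to AND-OR systems of monotone inequalities: Conjunctions are easier than disjunctions, DIMACS Technical Report 2005-12. Journal version in *Discrete Applied Mathematics* 156 (2008) pp. 2020–2034.

[5] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities, *SIAM Journal on Computing* 31 (2002) pp. 1624–1643.

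[6] L. Cai and J. Chen, On the amount of nondeterminism and the power of verifying, *SIAM Journal on Computing* 26 (1997) pp. 733–750.

[7] S. A. Cook and P. McKenzie, Problems complete for deterministic logarithmic space, *Journal of Algorithms* 8 (1987) pp. 385–394.

[8] K. Elbassioni, Dual bounded generation: Polynomial, second-order cone and positive semidefinite matrix inequalities, arXiv:2407.02201, 2024.

[9] K. Elbassioni, R. Gajjala and S. Ray, Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time, arXiv:2612.11633, 2026.

[10] M. L. Fredman and L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, *Journal of Algorithms* 21 (1996) pp. 618–628.

[11] G. Gottlob and E. Malizia, Achieving new upper bounds for the hypergraph duality problem through logic, *SIAM Journal on Computing* 47 (2018) pp. 456–492.

[12] V. Gurvich and L. Khachiyan, On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions, *Discrete Applied Mathematics* 96–97 (1999) pp. 363–373.

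[13] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences* 62 (2001) pp. 367–375.

[14] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63 (2001) pp. 512–530.

[15] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473, 2026.

[16] E. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM Journal on Computing* 9 (1980) pp. 558–565.

[17] M. Pătraşcu and R. Williams, On the possibility of faster SAT algorithms, in *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms* (2010) pp. 1065–1075.

[18] U. N. Peled and B. Simeone, Polynomial-time algorithms for regular set-covering and threshold synthesis, *Discrete Applied Mathematics* 12 (1985) pp. 57–69.

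[19] O. Reingold, Undirected connectivity in log-space, *Journal of the ACM* 55 (2008), Article 17.

[20] T. J. Schaefer, The complexity of satisfiability problems, in *Proc. 10th ACM Symposium on Theory of Computing* (1978) pp. 216–226.
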